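# A GOLDBERG–SEYMOUR THEOREM FOR CAPACITATED MATCHING PROBLEMS

Claude

*Autonomous unpublished manuscript*

The least number of capacitated $b$-matchings whose sum is a given nonnegative integer vector is shown to exceed the rounded-up linear programming bound by at most one, and to equal that bound whenever it is larger than the rounded-up degree bound. More generally, let $P$ be a general matching polyhedron of Edmonds and Johnson. An integer point of $kP$ is shown to be a sum of $k$ integer points of $P$ if it satisfies every degree constraint strictly and if, at each end of an edge with range of length one, it has slack at least three and the degree bounds differ by at least two. Both results are proved by reduction to the Goldberg–Seymour theorem.

**1. Introduction.** Let $G$ be a graph, and let $b$ and $c$ be positive integer vectors indexed by its nodes and edges. A *$(b,c)$-matching* is an integer vector $x$ with $0\le x\le c$ and $x(\delta(v))\le b_v$ for each node $v$. When $c\equiv1$ it is called a *simple $b$-matching*. Building on Edmonds [6], Edmonds and Johnson [7] described the convex hull $P(G,b,c)$ of the $(b,c)$-matchings. Cook and Pulleyblank [4] found its minimal defining system and its minimal totally dual integral system.

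Such a description gives two min-max relations. One concerns the heaviest $(b,c)$-matching, and [4] puts it in its final integral form. The other concerns the cheapest way to write a nonnegative integer vector $w$ as a combination of $(b,c)$-matchings. We study the integral form of this second relation. Let $\chi(w)$ be the least number of $(b,c)$-matchings with sum $w$. The degree, capacity and blossom inequalities give integer lower bounds $\Delta(w)$, $\mu(w)$ and $\Gamma(w)$ for it. In §4 we prove that, for all $G$, $b$, $c$ and $w$,

$$\max\{\Delta(w),\mu(w),\Gamma(w)\}\ \le\ \chi(w)\ \le\ \max\{\Delta(w)+1,\mu(w),\Gamma(w)\}. \tag{1.1}$$

For $b\equiv1$, the number $\chi(w)$ is the chromatic index of a multigraph, which is NP-hard to compute (Holyer [10]). In that case (1.1) was conjectured by Goldberg [8] and Seymour [14] and proved by Chen, Jing and Zang [3]. A shorter proof is due to Chen, Hao, Yu and Zang [2]. We use their theorem and do not reprove it.

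Hakimi and Kariv [9] introduced the problem for general $b$ without edge capacities. Nakano, Nishizeki and Saito [11] conjectured the corresponding case of (1.1), and Wdowinski [16] proved an approximation to it. Edge capacities were introduced in [12], with bounds of Vizing's type. Exact integer decomposition for restricted classes of graphs is studied in [17]. To our knowledge, no bound within an additive constant of the optimum was known for arbitrary graphs with edge capacities.

Capacities change the answer substantially. Take a triangle with a pendent edge at each node, with $b\equiv2$ and $c\equiv1$. Let $w$ be $4t$ on the triangle edges and $8t$ on the others. Then $\Delta(w)=\mu(w)=8t$, and $8t$ uncapacitated 2-matchings suffice. But a simple 2-matching has at most four edges here, so $\chi(w)\ge9t$.

The usual way to remove a capacity is Tutte's construction [15], which subdivides an edge twice. The new nodes must be met by every colour, however many colours are used, whereas the Goldberg–Seymour theorem needs a missing colour at every node. Moreover, the new nodes may far outnumber the missing colours at the old ones. The main work of the paper, in §3, is to eliminate these nodes while preserving all odd cut conditions.

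In §5 the same method is applied to the general matching polyhedra of Edmonds and Johnson, which allow bidirected edges and lower bounds. There the slack required at a node does not depend on the size of its degree bound. One unit suffices, except at the ends of an edge with range of length one. At such a node we require three units, and degree bounds that differ by at least two.

Graphs may have parallel edges but no loops. The node and edge sets of $G$ are $VG$ and $EG$. For $S\subseteq VG$, the sets of edges with exactly one end and with both ends in $S$ are $\delta(S)$ and $\gamma(S)$, and $d(S)=|\delta(S)|$. We write $x(F)$ for $\sum_{e\in F}x_e$. The decomposition theorems are trivial for $k=1$, so in all proofs $k\ge2$ is a fixed integer.

**2. Matchings and $T$-joins.** We use the Goldberg–Seymour theorem in the following form.

THEOREM 2.1 ([3], [2]). *If every node of $G$ has degree at most $k-1$, and $2|\gamma(S)|\le k(|S|-1)$ whenever $|S|$ is odd, then $EG$ can be partitioned into $k$ matchings.*

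Let $H$ be a graph with a set $T$ of *terminals*, where $|T|$ is even. A node set $S$ is *odd* if $|S\cap T|$ is odd. We call $H$ a *$k$-graft* if

$$d(v)\equiv k\,|\{v\}\cap T|\pmod 2\quad\text{for every node } v, \tag{2.1}$$

$$d(S)\ge k\quad\text{for every odd set } S. \tag{2.2}$$

By (2.1), every odd set has $d(S)\equiv k \pmod 2$. An odd set with $d(S)=k$ is *tight*, and then its complement is also tight. A node $v$ is tight if $\{v\}$ is. Deleting two terminals from an odd set leaves an odd set, so (2.2) gives the following fact.

(2.3) *If $Y$ is a pair of terminals in a tight set $X$, then at most half of the edges of $\delta(Y)$ leave $X$.*

A *colouring* assigns one of $k$ colours to each edge so that each colour class is a $T$-join, that is, has odd degree exactly at the terminals. Each colour meets $\delta(S)$ for every odd $S$, and so occurs exactly once in $\delta(S)$ if $S$ is tight.

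We need two operations. The *contraction* $H/S$ identifies $S$ to one node, which is a terminal if and only if $S$ is odd, and deletes $\gamma(S)$. It is a $k$-graft, and it is colourable if $H$ is.

To *split off* edges $xv$ and $vy$ at $v$ is to replace them by an edge $xy$, or by nothing if $x=y$. A colouring of the result gives a colouring of $H$. Splitting off lowers a cut by two if the cut separates $v$ from both $x$ and $y$, and leaves the sizes of other cuts unchanged. So the result is a $k$-graft unless some tight set contains $x$ and $y$ but not $v$. Such a set *blocks* the pair.

LEMMA 2.2. *If $S$ is tight and both $H/S$ and $H/(VH-S)$ are colourable, then so is $H$.*

PROOF. Each of the two colourings uses every colour once on $\delta(S)$. Permute the colours so that they agree there. ∎

LEMMA 2.3. *Let $q$ be a tight node with exactly two neighbours $z$ and $u$, where $z$ is tight. Every colouring of $H/\{q,u\}$ extends to $H$.*

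PROOF. The edges $zq$ have distinct colours, since $z$ is tight. Give the remaining colours to the edges $qu$. Each colour now has degree one at $q$, and its parity at $u$ is correct because it was correct at the contracted node. ∎

The next proof is the standard reduction of $T$-join packing to edge colouring (compare [14] and [17]), arranged so that one edge is saved at each terminal.

LEMMA 2.4. *A $k$-graft is colourable if it has a node $r$ adjacent to every terminal other than $r$.*

PROOF. We use induction on the number of edges. Suppose that some node $v\ne r$ is neither tight nor isolated. Let $F=\delta(v)$ if $v\notin T$, and let $F$ be $\delta(v)$ less one edge $vr$ if $v\in T$. Then $|F|\ge2$. It suffices to find an unblocked pair in $F$.

Let $X$ and $Y$ be tight sets that avoid $v$ and contain a common neighbour of $v$. An edge joins $X\cap Y$ to $VH-(X\cup Y)$, so
$$d(X-Y)+d(Y-X)<d(X)+d(Y)=2k.$$
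Thus $X-Y$ and $Y-X$ are not both odd. It follows that $X\cap Y$ and $X\cup Y$ are odd, and $X\cup Y$ is tight by submodularity.

Now suppose that every pair in $F$ is blocked. Fix $e\in F$ and take the union of blocking sets for the pairs containing $e$. This is a tight set $X$ with $v\notin X$ and $F\subseteq\delta(X)$. If $v\in T$, then $|F|\ge k+1$, which is impossible. If $v\notin T$, then $X\cup\{v\}$ violates (2.2).

After deleting isolated nodes other than $r$, we may therefore assume that all nodes except $r$ are tight. Then $H-r$ has maximum degree at most $k-1$. Each of its node sets $S$ of odd size satisfies $2|\gamma(S)|=k|S|-d(S)\le k(|S|-1)$. Colour $H-r$ by Theorem 2.1, and give the colours missing at each node $v$ to the edges $vr$. The parities at $r$ are correct since $|T|$ is even. ∎

**3. Chains.** We now extend Lemma 2.4 to allow the terminals created by Tutte's construction.

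A *chain* in a $k$-graft is a sequence of three or four distinct nodes in which each *inner* node (each node other than the two ends) is tight and has exactly its predecessor and successor as neighbours. The chain is *short* or *long* according as it has three or four nodes. The edges between two consecutive nodes form a *bundle*. The bundles of a long chain have sizes $\omega,k-\omega,\omega$, where $1\le\omega\le k-1$. We call $\omega$ its *weight*.

A *frame* is a $k$-graft together with a *root* $r$ and a family of chains such that

(F1) an inner node of a chain is not $r$ and lies in no other chain;

(F2) each short chain, and each chain ending at $r$, has a tight end.

The nodes that are not inner nodes of these chains are *outer*. A node is *rooted* if it is adjacent to $r$. An outer node other than $r$ is *exposed* if it is a terminal or an end of a chain, but is not rooted. A chain is *active* if neither end is tight, and its ends are then *active nodes*. By (F2), active chains are long and do not contain $r$.

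LEMMA 3.1. *A frame with no exposed node and no active chain is colourable.*

PROOF. List the tight outer nodes as $z_1,\dots,z_n$, and assign each chain to the first of its ends in this list. Let $H_i$ be obtained by contracting the inner nodes of every chain assigned to one of $z_{i+1},\dots,z_n$ into the other end of that chain. Lemma 2.4 applies to $H_0$, and $H_n$ is the given graft.

In $H_{i-1}$ nothing has been contracted into $z_i$, so $z_i$ is tight there. Apply Lemma 2.3 once for each short chain and twice for each long chain assigned to $z_i$. This extends a colouring of $H_{i-1}$ to $H_i$. ∎

To remove active chains we keep some edges in hand. A *reserve* at an active node $v$ consists of two disjoint sets of edges:

- a set $R_v$ of edges joining $v$ to $r$;
- a set $Z_v$, possibly empty, of edges joining $v$ to a single tight outer node, which may be $r$ if $r$ is tight.

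LEMMA 3.2. *Let $S$ be a tight set of a frame $H$ such that $r\notin S$ and $S$ contains a rooted outer node. Then $H/S$ with root $r$, and $H/(VH-S)$ with the contracted node as root, are frames, called the* pieces *of $H$. Every exposed node of a piece is exposed in $H$. The active chains of the pieces are the active chains of $H$ with no edge in $\delta(S)$. Each active node of a piece keeps its degree, its terminal status and its reserve.*

PROOF. A chain has at most one bundle in $\delta(S)$. Indeed, two consecutive bundles would make up all $k$ edges of $\delta(S)$, but $\delta(S)$ contains an edge joining two outer nodes. The first and third bundles alone are excluded by (2.3).

So a chain that meets $\delta(S)$ has its ends on opposite sides. In each piece it becomes either a chain ending at the contracted node, or a single bundle, which we drop from the family. Every other chain survives unchanged in one piece. The contracted node is tight and outer, and it is rooted or is itself the root. All the assertions follow. ∎

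Consider a frame with a reserve at each active node. It has *type A* if

(A1) every active chain has weight at most $k/2$, and $|R_v|=2$ for every active $v$;

(A2) for all but at most one active $v$, $|Z_v|$ is at least the weight of each active chain ending at $v$.

It has *type B* if

(B1) every active $v$ has $|R_v|\ge1$ and $d(v)=k|R_v|+2|Z_v|$, and is a terminal if and only if $|R_v|$ is odd;

(B2) $Z_v=\emptyset$ for all but at most one active $v$.

The single exception in (A2) and (B2) will move from node to node as chains are removed. When a tight cut obstructs this, we pass to the pieces, each of which again has at most one exception.

Sets $Z_v$ are first created by *opening* an edge $vr$. This means deleting the edge, adding a new terminal $z$ with one edge to $r$ and $k-1$ edges to $v$, and reversing the terminal status of $v$. Condition (2.1) is preserved, and contracting $\{v,z\}$ gives back the old graft. An odd cut separating $v$ from $z$ has at least $k-1$ edges, and hence at least $k$ by parity. So the result is a $k$-graft, and a colouring of it gives a colouring of the old one.

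LEMMA 3.3. *A frame of type A or type B with no exposed node is colourable.*

PROOF. Fix the type, and let $H$ be a counterexample with as few active chains as possible. It has at least one, by Lemma 3.1. We first select an active chain $(v,p,q,u)$, of weight $\omega$, with $Z_v\ne\emptyset$.

In type A, let $u$ be the exception in (A2), or any active node if there is no exception. Take an active chain of largest weight ending at $u$. Then $|Z_v|\ge\omega$.

In type B, let $v$ be the exception in (B2), and take any active chain ending at $v$. If there is no exception, we create one. Choose any active $v$. Since $v$ is not tight, (B1) gives $|R_v|\ge2$. Open one edge of $R_v$, and let $Z_v$ consist of the $k-1$ new edges at $v$. This preserves (B1) and the set of active chains, so we still have a minimal counterexample.

By Lemmas 2.2 and 3.2 and the choice of $H$, we have the following.

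(3.1) *If $S$ is tight in $H$, $r\notin S$, and $S$ contains a rooted outer node, then no active chain has an edge in $\delta(S)$.*

Let $m=|Z_v|$, and let $z$ be the tight end of the edges in $Z_v$. It differs from $v,p,q,u$. For $0\le t\le\min\{m,\omega\}$, obtain $H_t$ by splitting off $t$ pairs at $v$, each consisting of an edge of $Z_v$ and an edge $vp$. Edges that have been split off are always removed from the reserves. Choose $t$ as large as possible so that $H_t$ is a $k$-graft.

*Claim.* We have $t\ge1$. If $t<\min\{m,\omega\}$, then $H_t$ has a tight set $X$ with $z,p,q,u\in X$ and $v\notin X$.

To see this, suppose that $t<\min\{m,\omega\}$. A tight set $X$ blocks the next pair, so $z,p\in X$ and $v\notin X$. If $q\notin X$, then at least $(k-t)+(m-t)$ of the $2(k-t)$ edges of $\delta(\{z,p\})$ leave $X$, contrary to (2.3). So $q\in X$. If $u\notin X$, then $2\omega-t$ of the $2\omega$ edges of $\delta(\{p,q\})$ leave $X$, again contrary to (2.3). So $u\in X$. The side of $\delta(X)$ that avoids $r$ contains a rooted outer node, namely $z$ or $v$. Hence $t=0$ would contradict (3.1). This proves the claim.

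In each case below we colour $H$ using frames with fewer active chains. Apart from contracted nodes, only $u$ and $v$ change their degree or terminal status. Neither is tight in $H$, so no chain loses a tight end.

*Case 1: $t=\omega$.* Now $(z,p,q,u)$ is a chain of $H_t$ with a tight end. In type B, put it in place of the selected chain. Then $H_t$ has type B and is colourable by minimality.

In type A, contract $p$ and $q$ into $u$ and drop the chain. Let $Z_u$ consist of the $\omega$ resulting edges $uz$. By the choice of the chain, only $v$ can be an exception in (A2). So this frame is colourable, and two applications of Lemma 2.3 colour $H_t$.

*Case 2: $t<\omega$, in type A.* Take $X$ from the claim. If $r\notin X$, put $H^*=H_t$. If $r\in X$, obtain $H^*$ from $H_{t-1}$ by splitting off an edge of $R_v$ with an edge $vp$.

This last pair is not blocked. For suppose that $Y$ is tight in $H_{t-1}$, with $r,p\in Y$ and $v\notin Y$. If $z\in Y$, then $Y$ blocks the step from $H_{t-1}$ to $H_t$. If $z\notin Y$, then $Y$ is tight in $H$, and its complement contradicts (3.1).

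In either case $H^*$ is a $k$-graft in which $X$ is tight. Contract $q$ into $u$ and drop the chain, so that $p$ becomes a tight outer node. Let $Z_u$ consist of the $k-\omega\ge\omega$ edges $up$. Only $v$ can be an exception in (A2). Now form the two pieces at $\delta(X)$.

If $r\notin X$, the only possible defect is that $p$ is exposed. But $p$ survives only in the piece where the complement of $X$ becomes the root. There its $\omega-t$ edges to $v$ make it rooted.

If $r\in X$, then $p$ and $v$ are both rooted, and the only defect is that $|R_v|=1$. But $v$ survives only in the piece where $X$ becomes the root. There we can move one of the remaining edges of $Z_v$ into $R_v$.

So both pieces have type A and no exposed node. They are colourable by minimality, and Lemmas 2.2 and 2.3 colour $H^*$.

*Case 3: $t<\omega$, in type B.* Regard $H_t$ as a frame in which the short chain $(p,q,u)$ replaces the selected chain. It has type B, and only $p$ can be exposed. Let $H'$ be obtained by contracting $q$ into $u$ and dropping this short chain. In $H'$, consider a pair formed by an edge of $R_u$ and an edge $up$.

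Suppose first that this pair is blocked. Then $H_t$ has a tight set $S$ with $q,u\in S$ and $r,p\notin S$. By (3.1), $S$ is not tight in $H$. So its cut was lowered in passing to $H_t$, which means that $v\in S$ and $z\notin S$. The node $p$ survives only in the piece $H_t/S$. There its neighbours are exactly $z$ and the contracted node $s$, so we may add $(z,p,s)$ as a short chain. Both pieces now have type B and no exposed node. Hence $H_t$ is colourable.

Suppose next that the pair is not blocked, and split it off to obtain $H''$. Now $p$ is rooted. In $H$ we had $Z_u=\emptyset$, and $\beta=|R_u|$ was at least two because $u$ was not tight. In $H''$ we have $|R_u|=\beta-1$, the terminal status of $u$ is reversed, and
$$d(u)=k\beta-\omega+(k-\omega)-2=k(\beta-1)+2(k-\omega-1).$$
Let $Z_u$ consist of the remaining $k-\omega-1$ edges $up$. Then $H''$ satisfies (B1) and has no exposed node.

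If $t=m$, then $Z_v=\emptyset$, so (B2) holds and $H''$ is colourable. If $t<m$, take $X$ from the claim. Since $p,q,u\in X$, its image in $H''$ is tight. It separates $u$ from $v$, so both pieces satisfy (B2), and again $H''$ is colourable. This colours $H'$, and Lemma 2.3 colours $H_t$.

In every case $H$ is colourable, a contradiction. ∎

THEOREM 3.4. *Let $H$ be a frame with no exposed node, all of whose chains are long and avoid $r$. Then $H$ is colourable if either of the following holds.*

(a) *Every chain has weight at most $k/2$, and every end of a chain has at least three edges to $r$.*

(b) *For every end $v$ of a chain there is a positive integer $b_v$ such that $d(v)=kb_v$, at least $b_v$ edges join $v$ to $r$, and $v$ is a terminal if and only if $b_v$ is odd.*

PROOF. In case (a), open one edge $vr$ at each end $v$. Let $Z_v$ consist of the $k-1$ new edges at $v$, and let $R_v$ consist of two other edges $vr$. The result has type A. In case (b), let $R_v$ consist of $b_v$ edges $vr$, and let $Z_v=\emptyset$. The result has type B. Now apply Lemma 3.3. ∎

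**4. Simple and capacitated $b$-matchings.** A colouring controls degrees only modulo two. The next lemma shows that this is enough. It is a version of the familiar balancing argument along alternating trails (compare de Werra [5]). Call an integer matrix *bidirected* if the absolute values in each column sum to at most two.

LEMMA 4.1. *Let $B$ be bidirected, and let $f,y^1,\dots,y^k$ be integer vectors with $By^\alpha\equiv f\pmod2$ for each $\alpha$ and $B\sum_\alpha y^\alpha=kf$. Then there are integer solutions $x^1,\dots,x^k$ of $Bx=f$ with $\sum_\alpha x^\alpha=\sum_\alpha y^\alpha$ such that, for all $j,\alpha,\beta$,*
$$\min_\eta y^\eta_j\le x^\alpha_j\le\max_\eta y^\eta_j\qquad\text{and}\qquad|x_j^\alpha-x_j^\beta|\le2.$$

PROOF. Put $\hat B=[\,B\ \ 2I\,]$, and append the coordinates $(f-By^\alpha)/2$ to $y^\alpha$. This gives $k$ integer solutions of $\hat Bx=f$ whose appended coordinates sum to zero. Among all $k$-tuples of integer solutions with the same sum and within the same coordinate ranges, choose $x^1,\dots,x^k$ to minimise $\sum_\alpha\|x^\alpha\|^2$.

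Let $g=x^\alpha-x^\beta$. For each $j$, take $|g_j|$ copies of column $j$ of $\hat B$, multiplied by the sign of $g_j$. These copies sum to zero. Partition them into minimal nonempty families with sum zero.

Regard an entry $\pm1$ as one signed unit and an entry $\pm2$ as two. In a minimal family, pair the positive units with the negative units in each row. Each copy has at most two units, so by minimality the pairs link the copies into a single path or cycle. If a row contained three pairs, two of them would be traversed in the same direction, and the copies between those two would sum to zero. So each row contains at most two pairs. Hence the family uses each column at most twice, and each appended column at most once.

Let $h$ be the vector of signed multiplicities of such a family. Then $\hat Bh=0$, and each $h_j$ lies between $0$ and $g_j$. Replacing $x^\alpha,x^\beta$ by $x^\alpha-h,\ x^\beta+h$ preserves the sum and the ranges, and lowers the objective by $2\sum_jh_j(g_j-h_j)$. Therefore $h_j\in\{0,g_j\}$ for all $j$.

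It follows that $|g_j|\le2$ for all $j$, and that $|g_j|\le1$ for the appended coordinates. The $k$ values of an appended coordinate thus differ by at most one and sum to zero, so they all vanish. ∎

We now associate a graft with a system
$$Bx=f,\qquad 0\le x\le c, \tag{4.1}$$
where $B$ is bidirected and $f,c$ are integral. Let $w$ be an integer vector such that $w/k$ is a convex combination of integer solutions of (4.1), and suppose that
$$w_j<k\ \text{ if } c_j=1,\qquad w_j\le kc_j/2\ \text{ otherwise}. \tag{4.2}$$

Begin with a node for each row, and a root $r$. A column with an odd entry has two *ends*: the rows of its two nonzero entries, or the row of its only nonzero entry together with $r$. For each such column $j$ with $w_j>0$ and ends $v,u$, proceed as follows.

(i) If $c_j\ge2$, join $v$ and $u$ by $w_j$ edges.

(ii) If $c_j=1$ and neither end is $r$, join $v$ and $u$ by a long chain of weight $w_j$ with two new inner nodes.

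(iii) If $c_j=1$ and $u=r$, add a new node. Join it to one of $v,r$ by $w_j$ edges and to the other by $k-w_j$ edges. Either choice is allowed.

All new nodes are terminals. Let $n_v$ be the number of columns in (iii) for which $v$ was chosen to receive the $k-w_j$ edges. A row $v$ is a terminal if and only if $f_v+n_v$ is odd. The root is a terminal if this is needed to make $|T|$ even.

LEMMA 4.2. *The graph just constructed is a $k$-graft. If it is colourable, then $w$ is a sum of $k$ integer solutions of* (4.1).

PROOF. Condition (2.1) follows from $Bw=kf$. For a solution $x$ in the convex combination, replace the multiplicities $w_j$ and $k-w_j$ by $x_j$ and $1-x_j$. The resulting graph has odd degree exactly at the terminals, so it meets every odd cut. Averaging gives (2.2).

Given a colouring, let $y_j^\alpha$ count the edges of colour $\alpha$ among the $w_j$ edges introduced for column $j$, using the first bundle in case (ii). In cases (ii) and (iii) this number is $0$ or $1$, and the colour occurs $1-y_j^\alpha$ times among the adjacent $k-w_j$ edges. For the columns not represented in the graft, divide $w_j$ into $k$ integers as evenly as possible. Then $By^\alpha\equiv f\pmod2$ and $\sum_\alpha y^\alpha=w$.

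Take $x^1,\dots,x^k$ from Lemma 4.1. They are nonnegative, and they respect every upper bound with $c_j\le1$. Suppose that $c_j\ge2$ and $x_j^\alpha>c_j$. Then $x_j^\beta\ge c_j-1\ge c_j/2$ for every $\beta$. This gives $w_j>kc_j/2$, contrary to (4.2). ∎

THEOREM 4.3. *Let $w\in kP(G,b,1)$ be integral, with $w(\delta(v))\le(k-1)b_v$ for every node $v$. Then $w$ is a sum of $k$ simple $b$-matchings.*

PROOF. Put $\sigma_v=kb_v-w(\delta(v))$, so that $\sigma_v\ge b_v$. An edge with $w_e=k$ belongs to every simple $b$-matching in a convex combination for $w/k$. Delete such an edge and lower $b$ by one at its ends. The edge will be put back into all $k$ summands. This leaves $\sigma$ unchanged, and $b_v$ stays positive because $kb_v\ge\sigma_v>0$. So we may assume that $w_e<k$ for all $e$.

Apply the construction to the vector $(w,\sigma)$ and the system
$$x(\delta(v))+s_v=b_v,\qquad 0\le x_e\le1,\qquad 0\le s_v\le2b_v.$$
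Each edge with $w_e>0$ becomes a long chain. Each $v\in VG$ has degree $kb_v$, has $\sigma_v\ge b_v$ edges to $r$, and is a terminal if and only if $b_v$ is odd. Theorem 3.4(b) and Lemma 4.2 complete the proof. ∎

Edmonds and Johnson [7] (see also [4, Theorem 4.1]) showed that $P(G,b,c)$ is defined by $0\le x\le c$, the degree inequalities, and
$$2x(\gamma(S))+2x(J)\le b(S)+c(J)-1 \tag{4.3}$$
for all $S\subseteq VG$ and $J\subseteq\delta(S)$ with $b(S)+c(J)$ odd.

THEOREM 4.4. *Let $w\in kP(G,b,c)$ be integral, with $w(\delta(v))\le(k-1)b_v$ for every node $v$. Then $w$ is a sum of $k$ $(b,c)$-matchings.*

PROOF. Obtain $G'$ by replacing each edge $e$ by $c_e$ parallel copies. Obtain an integer vector $w'$ by dividing $w_e$ among these copies as evenly as possible. By Theorem 4.3, it suffices to show that $w'\in kP(G',b,1)$.

The bounds and degree inequalities hold. With $\sigma$ as before, inequality (4.3) for $w'/k$ in $G'$ is equivalent to
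$$\sigma(S)+w'(\delta(S)-J)+\sum_{e\in J}(k-w'_e)\ \ge\ k. \tag{4.4}$$
The left side is congruent to $k(b(S)+|J|)$, and hence to $k$, modulo two.

If $J$ contains all or none of the copies of each edge, then (4.4) follows from (4.3) for $w/k$ in $G$. Otherwise there are copies $e\in J$ and $e'\notin J$ of one edge. They contribute $k-w'_e+w'_{e'}\ge k-1$, and (4.4) follows by parity. ∎

To state the min-max relation with as few terms as possible, we use the facets found by Cook and Pulleyblank. For a subgraph $F$, let $b^F_v=\min\{b_v,c(\delta_F(v))\}$. Let $\mathscr F$ consist of the connected subgraphs $F$ with at least three nodes that are

- *critical*: for each $v\in VF$, some $(b,c)$-matching of $F$ has degree $b_v^F-1$ at $v$ and degree $b^F_u$ at every other node $u$;
- *nonseparable*: $EF$ cannot be divided into two nonempty sets whose maximum $(b,c)$-matching sizes add up to that of $F$;
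- *edge maximal*: no edge outside $F$ joins nodes $u,v\in VF$ with $b^F_u=b_u$ and $b_v^F=b_v$.

By [4, Theorem 4.9], the inequalities (4.3) may be replaced by $x(EF)\le\lfloor b^F(VF)/2\rfloor$ for $F\in\mathscr F$, and each of these induces a facet. Taking empty maxima to be zero, define
$$\Delta(w)=\max_v\left\lceil\frac{w(\delta(v))}{b_v}\right\rceil,\qquad \mu(w)=\max_e\left\lceil\frac{w_e}{c_e}\right\rceil,\qquad \Gamma(w)=\max_{F\in\mathscr F}\left\lceil\frac{w(EF)}{\lfloor b^F(VF)/2\rfloor}\right\rceil.$$

THEOREM 4.5. *For every nonnegative integer vector $w$,*
$$\max\{\Delta(w),\mu(w),\Gamma(w)\}\le\chi(w)\le\max\{\Delta(w)+1,\mu(w),\Gamma(w)\}.$$
*In particular, every integer point of $kP(G,b,c)$ is a sum of $k+1$ $(b,c)$-matchings.*

PROOF. A positive integer $k$ satisfies $w\in kP(G,b,c)$ if and only if it is at least the left side. This gives the lower bound. For the upper bound, apply Theorem 4.4 with $k$ equal to the right side. ∎

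REMARK 4.6. The Petersen graph, with $b$, $c$ and $w$ identically one, shows that $\Delta(w)+1$ cannot be replaced by $\Delta(w)$. The lower bound can be computed in polynomial time, for data given in binary, by bisection and the separation algorithm of Padberg and Rao [13]. So $\chi(w)$ can be determined in polynomial time to within one, and exactly whenever $\max\{\mu(w),\Gamma(w)\}>\Delta(w)$.

**5. General matchings.** Let $A$ be a bidirected matrix, and let $P$ be the convex hull of the integer solutions of
$$l\le x\le c,\qquad a\le Ax\le b, \tag{5.1}$$
where the bounds are now arbitrary integers or infinite. These are the general matching polyhedra of Edmonds and Johnson [7]. Call column $j$ *narrow* if it has two nonzero entries and $c_j-l_j=1$.

THEOREM 5.1. *Let $w\in kP$ be integral. Suppose that*

(i) *$ka_i<(Aw)_i<kb_i$ for every row $i$, and*

(ii) *$b_i-a_i\ge2$ and $ka_i+3\le(Aw)_i\le kb_i-3$ for every row $i$ in which some narrow column has a nonzero entry.*

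*Then $w$ is a sum of $k$ integer solutions of* (5.1).

PROOF. The point $w/k$ is a convex combination of finitely many integer solutions. So the infinite bounds may be replaced by finite ones, distant enough to preserve all the hypotheses and to create no narrow column.

Introduce a *row variable* $s_i=(Ax)_i$ for each row, with bounds $a_i$ and $b_i$. Then replace every variable by its distance from whichever of its two bounds is nearer to its value at $w/k$. We obtain a system $By=f$, $0\le y\le c'$, with $B$ bidirected. The vector $w$ becomes an integer vector $w'$ with $0\le w'\le kc'/2$, and $w'/k$ is a convex combination of integer solutions. In particular (4.2) holds. Every row variable has $w'_j\ge1$, and those of the rows in (ii) have $c'_j\ge2$ and $w'_j\ge3$.

Construct the graft of §4. If the row variable of $v$ has $c'_j=1$, make the choice allowed for its column so that $v$ is not a terminal. Every other row is rooted through its row variable, and every new node outside the chains is rooted. So we have a frame with no exposed node.

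The chains come from narrow columns. They have weight at most $k/2$, and their ends have at least three edges to $r$. Theorem 3.4(a) and Lemma 4.2 complete the proof. ∎

Taking $A$ to be the incidence matrix of a graph gives the following two cases.

COROLLARY 5.2. *An integer point $w$ of $kP(G,b,c)$ is a sum of $k$ $(b,c)$-matchings if $w(\delta(v))\le kb_v-3$ at the ends of edges of capacity one, and $w(\delta(v))\le kb_v-1$ at all other nodes.*

COROLLARY 5.3. *Let $G$ be a multigraph, and let $a,b$ be integer vectors with $b_v-a_v\ge2$ and $ka_v+3\le d(v)\le kb_v-3$ for every node $v$. Then $G$ decomposes into $k$ simple spanning subgraphs with degrees between $a$ and $b$ if and only if its vector of edge multiplicities, divided by $k$, is a convex combination of the multiplicity vectors of such subgraphs.*

REMARK 5.4. When there is no narrow column, no chains arise, and Theorem 5.1 needs only Lemmas 2.4 and 4.2. This much easier case contains the uncapacitated conjecture of [11], and Gupta's co-density conjecture on edge covers (see [1] for its statement and partial results). The arguments of §3 are needed for the unit capacities.

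REMARK 5.5. Hypothesis (i) of Theorem 5.1 cannot be omitted, again because of the Petersen graph. We do not know whether hypothesis (ii) is needed, and we do not claim that the constant three is best possible.
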